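# SEQUENTIAL COMPUTATION INSIDE THE LOVÁSZ NUMBER, WITH APPLICATIONS TO THE PARALLEL COMPLEXITY OF STABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a graph *exact* if its stability number equals its Lovász number. Interior point methods find the stability number of an exact $n$-vertex graph in $\tilde O(\sqrt n)$ parallel time. We show that a computation of $T$ steps on $W$ bits of memory can be converted, in logarithmic space, into an unweighted exact graph whose stability number reveals the output. For each fixed $\epsilon>0$ the graph has at most $T^{2+\epsilon}W^{O(1)}$ vertices. Hence the problem is P-complete. Moreover, with polynomially many processors the exponent $1/2$ cannot be lowered unless all small-memory computations admit a polynomial parallel speedup. Without any hypothesis, we prove that $1/2$ is the optimal exponent for Weisfeiler–Leman refinement of any large enough fixed dimension, and for matrix methods that treat the vertices symmetrically. Our graphs need not be perfect. Finally we settle a question of Alizadeh: for $k\ge2$, the Narasimhan–Manber bound is exact on all induced subgraphs of a graph if and only if the graph is $k$-colorable or complete multipartite.

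**Key words.** semidefinite programming, interior point methods, Lovász number, stable sets, parallel complexity, Weisfeiler–Leman refinement

**AMS subject classifications.** 90C22, 90C51, 68Q17, 05C69

## 1. Introduction.

The Lovász number [17] of a graph $G=(V,E)$ with $n$ vertices is the value of the semidefinite program (SDP)

$$\vartheta(G):=\max\{J\bullet Y:\ \operatorname{trace}Y=1,\ Y_{uv}=0\text{ for }uv\in E,\ Y\succeq0\}. \tag{1.1}$$

It is an upper bound on the stability number $\alpha(G)$. We call $G$ *exact* when $\alpha(G)=\vartheta(G)$. All perfect graphs are exact.

Alizadeh [1, §5.2] observed that an interior point method approximates (1.1) within $1/3$ in $\tilde O(\sqrt n)$ iterations, each consisting of linear algebra in NC. The stability number of an exact graph can therefore be found in $\tilde O(\sqrt n)$ parallel time. To our knowledge this worst case exponent has not been improved. The recent barrier of Song and Zhang [23] lowers the iteration count when an SDP has few constraints, but (1.1) has one for every edge.

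One might expect the square root to be an artifact of the method, since (1.1) has no numerical data and only an integer is being sought. We give evidence that it belongs to the problem. Our main result, Theorem 3.4, encodes $T$ steps of an arbitrary computation on $W$ bits in an exact graph with $T^{2+\epsilon}W^{O(1)}$ vertices. Computing $\alpha$ on exact graphs is thus P-complete. An algorithm with parallel time $n^{1/2-\gamma}$ and polynomially many processors would run every such computation in parallel time $T^{1-\gamma}W^{O(1)}$. For symmetric matrix methods, which include the usual interior point algorithms for (1.1), we obtain the lower bound $n^{1/2-\epsilon}$ unconditionally.

We do not decide whether the stability number of a *perfect* graph can be computed in NC. Our results show that, unless P = NC, an algorithm for that task must use more than the equality $\alpha=\vartheta$ for its input graph.

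Linear programming is P-hard [10], even to approximate [18, 22]. Those reductions rely on exact feasibility, because a small violation can double at each gate. Gutoski and Wu [15] discuss the question of which SDPs admit fast parallel approximation. Iteration lower bounds such as [9, 25] concern particular families of methods on specially built linear programs. The program of proving exponents of parallel time optimal by reductions is due to Condon [8].

The closest work in technique is that of Feige and Kilian [12] and of Goldwasser, Kalai and Rothblum [14]. They encode each configuration of a machine by its low degree extension [4], so that a false claim remains false through many steps. The values of their games are values of linear programs. The idea of using codes to make a convex program tolerate errors is therefore not new. What we add is a nearly optimal size, together with an unweighted graph on which the relaxation has no gap at all. The graph is a consistency graph in the sense of [11]. Our code is a variant of Ta-Shma's small-bias construction [24], which we analyze for noncommuting operators. The gain from squaring an inner product is familiar from quantum fingerprinting [6]. The unconditional bound uses the moving defect argument of [7, 13]. That approximate values of SDPs are definable in counting logic is known [3]; our concern is the number of rounds.

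Here is the reason for the exponent. Each configuration is represented by slightly more than $T$ parities, forming a code of bias $\delta\approx T^{-1/2}$. In the Euclidean geometry of (1.1), one step magnifies errors by only $1+O(\delta^2)$, so $T$ steps magnify them by a constant. Adding up the errors of all steps loses a factor $T$. The same redundancy pays for this loss, which makes the graph exact.

Section 2 constructs the code and section 3 the graph. Section 4 derives the lower bounds. Section 5 treats induced $k$-partite subgraphs and answers the question left open in [1, §5.3].

**Notation and terminology.** $J$ is the matrix of ones, $A\bullet B:=\operatorname{trace}A^TB$, and $\lambda_i(M)$ is the $i^{th}$ largest eigenvalue of $M$. A *form* is a linear map $\mathbb F_2^W\to\mathbb F_2$. The trace of a finite field onto $\mathbb F_2$ is $\operatorname{Tr}$. Averages $\mathbb E$ are uniform and projectors are orthogonal.

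A *program* of length $T\ge1$ and width $W\ge2$ is a list of maps

$$f_t(x)=x+v_t(x|_{R_t}),\qquad x\in\mathbb F_2^W,\quad 0\le t<T.$$

Here $R_t$ is a set of at most three coordinates, and $v_t$ is a table of vectors in $\mathbb F_2^W$. The *run* is given by $x^0:=0$ and $x^{t+1}:=f_t(x^t)$. The *output* is the first bit of $x^T$, and we put $R_T:=\{1\}$. One instruction can load a constant into a bit, or overwrite a bit by the NAND of two others.

## 2. A code of nearly optimal length.

### 2.1. Parameters and construction.

Fix an integer $s\ge3$. Constants in $O(\cdot)$ may depend on $s$. Let $h\ge2$ be the least integer with $h^h\ge W$. Let $d=2^e$ be the least power of two with $d\ge\max\{16,\ h^2,\ 2s^2(h+1)e\}$. Put

$$q:=d^{2s},\qquad \lambda:=d^{1-s},\qquad \rho:=d^{2-s}.$$

Then $d=O(h^2)$ and $q^h=W^{O(1)}$. Let $L$ be the least integer such that

$$\delta:=\rho^{L-s}\quad\text{satisfies}\quad \delta^2\le\frac1{4(T+1)}. \tag{2.1}$$

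Thus $4\le L=O(\log 2T)$.

Choose $F\subseteq\mathbb F_q$ of size $h$, and identify the $W$ coordinates with distinct points of $F^h$. For $x\in\mathbb F_2^W$, let $P_x$ be the polynomial on $\mathbb F_q^h$, of degree less than $h$ in each variable, that equals $x$ at these points and vanishes on the rest of $F^h$. For $\beta=(z,c)$ in $\mathcal B:=\mathbb F_q^h\times\mathbb F_q$ define the form

$$\xi_\beta(x):=\operatorname{Tr}(cP_x(z)).$$

A *line* always means an axis-parallel line in $\mathbb F_q^h$. There are $hq^{h-1}$ of them. For a line $\ell$, let $U_\ell$ be the span of the forms $\xi_{(z,c)}$ with $z\in\ell$. The restriction of $P_x$ to $\ell$ has $h$ coefficients, so $|U_\ell|\le q^h$.

The additive group $\Gamma:=\mathcal B^s$ is isomorphic to $\mathbb F_2^N$, where $N=2s^2(h+1)e\le d$. Following [2], let $\Sigma$ be the multiset of the $q$ vectors

$$(\operatorname{Tr}(a^ib))_{0\le i<N}\in\Gamma,\qquad a,b\in\mathbb F_{\sqrt q}.$$

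The mean over $\Sigma$ of a nontrivial character is the probability that $a$ is a root of a certain nonzero polynomial of degree less than $N$. It therefore lies in $[0,\lambda]$.

A *seed* is an element $\omega=(\gamma_1,\sigma_1,\dots,\sigma_L)$ of $\Omega:=\Gamma\times\Sigma^L$. It defines a walk $\gamma_{j+1}:=\gamma_j+\sigma_j$. Let $\beta_j\in\mathcal B$ be component number $j\bmod s$ of $\gamma_j$, and put

$$a_j(\omega):=\xi_{\beta_1}+\dots+\xi_{\beta_j},\qquad 0\le j\le L.$$

The code consists of the forms $a_L(\omega)$. Its length satisfies

$$(100hL)^2(T+1)\ \le\ |\Omega|\ \le\ T^{s/(s-2)}W^{O(1)}. \tag{2.2}$$

For the lower bound, note that $q^L=\rho^{-2L}d^{4L}$ and $d^{2L}\ge16^Lh\ge100hL$. For the upper bound, minimality of $L$ gives $q^{L-s-1}<(4T+4)^{s/(s-2)}$.

### 2.2. Products of operators along the walk.

**LEMMA 2.1.** *Let $Z_\beta$, $\beta\in\mathcal B$, be orthogonal operators on a Euclidean space $\mathcal H$, with average $\bar Z$. Let $w\in\mathcal H$ and $m_j:=\mathbb E_\omega Z_{\beta_j}\cdots Z_{\beta_1}w$. Suppose that $\eta\ge0$ and*

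$$\|\bar Zm_j\|\le\lambda\|m_j\|+\eta\qquad\text{for }0\le j\le L.$$

*Then $\|m_L\|\le\delta\|w\|+2\eta$.*

*Proof.* Consider functions $\phi:\Gamma\to\mathcal H$, with $\|\phi\|^2:=\mathbb E_\gamma\|\phi(\gamma)\|^2$. Identify vectors with constant functions. Let $\mathcal A$ be the average of the translations by $\Sigma$, and $\mathcal J$ the average of all translations. By the bound on characters, $\mathcal E:=\mathcal A-\mathcal J$ has norm at most $\lambda$. Let $\Pi_j$ be the isometry that multiplies $\phi(\gamma)$ by $Z_\beta$, where $\beta$ is component $j\bmod s$ of $\gamma$.

Put $\phi_0:=w$ and $\phi_j:=\mathcal A\Pi_j\phi_{j-1}$. Then $\phi_j(\gamma)$ is the mean of $Z_{\beta_j}\cdots Z_{\beta_1}w$ given $\gamma_{j+1}=\gamma$. Hence

$$m_j=\mathcal J\phi_j=\mathcal J\Pi_j\phi_{j-1},\qquad \phi_j=m_j+\mathcal E\Pi_j\phi_{j-1}. \tag{2.3}$$

We claim that

$$\mathcal J\Pi_j\,\mathcal E\Pi_{j-1}\cdots\mathcal E\Pi_{j-i+1}\,\mathcal J=0\qquad\text{for }2\le i\le s. \tag{2.4}$$

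Replace each $\mathcal E$ by an arbitrary translation. The $i$ factors $\Pi$ read different components of $\gamma$, and these are independent and uniform. The product is therefore $\bar Z^i\mathcal J$, whichever translations were used. Since $\mathcal E$ is a difference of two averages of translations, (2.4) follows.

For $j>s$, substitute the second identity of (2.3) into the first $s$ times. By (2.4),

$$m_j=\bar Zm_{j-1}+\mathcal J\Pi_j\,\mathcal E\Pi_{j-1}\cdots\mathcal E\Pi_{j-s}\,\phi_{j-s-1}.$$

Together with (2.3) and the hypothesis, this gives

$$\|\phi_j\|\le2\lambda\|\phi_{j-1}\|+\lambda^s\|\phi_{j-s-1}\|+\eta.$$

Now $2\lambda/\rho+\lambda^s/\rho^{s+1}=2/d+1/d^2\le1$ and $2\lambda+\lambda^s\le1/2$. Also $\|\phi_j\|\le\|w\|$ for $j\le s$. Induction yields $\|\phi_j\|\le\rho^{j-s}\|w\|+2\eta$. Take $j=L$. □

## 3. The graph of a program.

### 3.1. Construction.

A *view* is a tuple $K=(t,\omega,j,\ell)$, where $0\le t\le T$ is its *time*, $\omega\in\Omega$, $0\le j\le L$, and $\ell$ is a line. Its *space* is spanned by $a_j(\omega)$, by $U_\ell$, and by the coordinates in $R_t$. Prescribing the values of all forms in this space divides $\mathbb F_2^W$ into at most $16q^h$ affine subspaces, the *events* of $K$.

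The graph $G$ has a vertex for each view and each of its events, except that at time $0$ we keep only the event containing $x^0$. There is one further vertex $*$. We join:

1. two vertices of the same time whose events are disjoint;
2. a vertex of time $t$ with event $C$ and one of time $t+1$ with event $C'$, if $f_t(C)\cap C'=\emptyset$;
3. the vertex $*$ and every vertex of time $T$ on whose event the first bit is $0$.

On an event $C$ of time $t$ the *reading* $x|_{R_t}$ is constant, so $f_t(C)$ is a translate of $C$.

Let $\nu$ be the number of views. The vertices of each view form a clique. Choosing in each view of time $t$ the event that contains $x^t$ gives a stable set of size $\nu$. If the output is $1$, we may add $*$. Thus

$$\alpha(G)\ge\nu+\text{output}. \tag{3.1}$$

We must prove the reverse inequality for $\vartheta(G)$.

### 3.2. Vectors and reflections.

Write an optimal $Y$ in (1.1) as the Gram matrix of vectors $y_v$ in a Euclidean space $\mathcal H$. Let $\psi$ be the unit vector along $\sum y_v$, and let $u_v$ be the projection of $\psi$ on the span of $y_v$. Adjacent vertices get orthogonal vectors, and $\langle\psi,u_v\rangle=\|u_v\|^2$. Moreover

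$$\sqrt{\vartheta(G)}=\sum_v\langle\psi,y_v\rangle\le\sum_v\|u_v\|\,\|y_v\|\le\Big(\sum_v\|u_v\|^2\Big)^{1/2}.$$

For a view $K$ put

$$\psi_K:=\sum_{v\in K}u_v,\qquad \Delta_K:=\|\psi-\psi_K\|^2=1-\sum_{v\in K}\|u_v\|^2.$$

With $\Delta:=\sum_K\Delta_K$ we obtain

$$\vartheta(G)\le\nu-\Delta+\|u_*\|^2. \tag{3.2}$$

Let $\tau_t(\omega)^2$ be the sum of $\Delta_K$ over the views with time $t$ and seed $\omega$. Let $\tau_t^2:=\mathbb E_\omega\tau_t(\omega)^2$. Then

$$\sum_t\tau_t^2=\Delta/|\Omega|. \tag{3.3}$$

Fix a time $t$, and consider only vertices of that time. For a form $\xi$, let $Z_\xi^t$ be the reflection that equals $-I$ on the span of those $u_v$ whose event lies in $\{x:\xi(x)\ne\xi(x^t)\}$, and equals $I$ on its orthogonal complement. For a reading $b$, let $Q_b$ be the projector on the span of those $u_v$ with reading $b$. Disjoint events have orthogonal vectors, which gives two facts.

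**(a)** If $\xi$ is constant on the event of $v$, then $Z^t_\xi u_v=\pm u_v$. The sign is $+$ exactly when the constant is $\xi(x^t)$.

**(b)** The $Q_b$ have mutually orthogonal ranges. Any span of vectors $u_v$ of time $t$ is the sum of its parts in these ranges. So each $Q_b$ commutes with the projector on such a span, and in particular with every $Z_\xi^t$.

Call $b$ *wrong* if $b\ne x^t|_{R_t}$. Let $Q^t$ be the sum of $Q_b$ over the wrong readings, of which there are at most seven. Put

$$\Psi_t:=\mathbb E_\omega Z^t_{a_L(\omega)}\psi.$$

### 3.3. Wrong readings.

In this subsection $t$ is fixed. We write $Z_\xi$ for $Z_\xi^t$, and $Z_\beta$ for $Z_{\xi_\beta}$, and we put $\bar Z:=\mathbb E_\beta Z_\beta$. Let $\mathcal H_\ell$ be the span of the vectors of all views with time $t$ and line $\ell$.

**LEMMA 3.1.** *Let $b$ be wrong. If $w$ lies in the range of $Q_b$ and is within distance $\eta$ of every $\mathcal H_\ell$, then $\|\bar Zw\|\le\lambda\|w\|+3h\eta$.*

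*Proof.* For $z\in\mathbb F_q^h$ define the contraction $I_z:=\mathbb E_cZ_{(z,c)}$. Fix a line $\ell$. The restriction $g$ of $P_x-P_{x^t}$ to $\ell$ is the same for all $x$ in an event of a view with line $\ell$. Grouping the vertices by $g$ splits $\mathcal H_\ell$ into orthogonal subspaces. By (a), for $z\in\ell$ the operator $I_z$ acts on the subspace of $g$ as $1$ if $g(z)=0$, and as $0$ otherwise.

If $g(z)\ne0$, then $g$ has fewer than $h$ zeros. So the projection $w_\ell$ of $w$ on $\mathcal H_\ell$ satisfies

$$\mathbb E_{z'\in\ell}\|I_{z'}w_\ell\|^2\le\|I_zw_\ell\|^2+(h/q)\|w_\ell\|^2\qquad(z\in\ell).$$

Consequently

$$\big(\mathbb E_{z'\in\ell}\|I_{z'}w\|^2\big)^{1/2}\le\|I_zw\|+\sqrt{h/q}\,\|w\|+2\eta. \tag{3.4}$$

Let $z_0\in F^h$ correspond to a coordinate at which $b$ differs from $x^t$, and take a line $\ell$ through $z_0$. By (b), $w_\ell$ is a combination of vectors of views with line $\ell$ that have reading $b$. For these, $g(z_0)=1$. Hence $I_{z_0}w_\ell=0$ and $\|I_{z_0}w\|\le\eta$.

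Now replace the $h$ coordinates of $z_0$ by uniform field elements, one at a time. Apply (3.4) and Minkowski's inequality at each step. We get

$$\|\bar Zw\|\le\big(\mathbb E_z\|I_zw\|^2\big)^{1/2}\le\sqrt{h^3/q}\,\|w\|+(2h+1)\eta.$$

Finally $\sqrt{h^3/q}\le\lambda$, because $d\ge h^2$. □

**LEMMA 3.2.** *With $\kappa:=45hL$, we have $\|Q^t\Psi_t\|\le\delta\|Q^t\psi\|+\kappa\tau_t$.*

*Proof.* Fix a wrong $b$ and put $w:=Q_b\psi$. Given $\omega$ and $j\ge1$, take a view $K=(t,\omega,j-1,\ell)$ with $\xi_{\beta_j}\in U_\ell$. By (a), the operators $Z_{\beta_j}Z_{a_{j-1}}$ and $Z_{a_j}$ agree on $Q_b\psi_K$. This vector is within $\tau_t(\omega)$ of $w$. Induction on $j$ gives

$$\|Z_{\beta_j}\cdots Z_{\beta_1}w-Z_{a_j}w\|\le2j\,\tau_t(\omega). \tag{3.5}$$

Next let $\ell$ be any line and $K=(t,\omega,j,\ell)$. The vector $Z_{a_j}Q_b\psi_K$ lies in $\mathcal H_\ell$ and is within $\tau_t(\omega)$ of $Z_{a_j}w$. Averaging over $\omega$, each vector $m_j$ of Lemma 2.1 is within $(2L+1)\tau_t$ of every $\mathcal H_\ell$. By (b) it lies in the range of $Q_b$.

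Lemma 3.1 therefore verifies the hypothesis of Lemma 2.1, with $\eta=3h(2L+1)\tau_t$. Using (3.5) once more,

$$\|Q_b\Psi_t\|\le\delta\|Q_b\psi\|+\big(6h(2L+1)+2L\big)\tau_t\le\delta\|Q_b\psi\|+16hL\,\tau_t.$$

Combine the wrong readings by Minkowski's inequality, noting that $16\sqrt7<45$. □

### 3.4. Propagation of errors.

**LEMMA 3.3.** $\|Q^T\psi\|\le(2\kappa+8)\sum_{t=0}^T\tau_t$.

*Proof.* For a vector $y$ depending on the seed, let $\operatorname{sd}(y):=(\mathbb E\|y-\mathbb Ey\|^2)^{1/2}$. This is a seminorm. Put $y^t(\omega):=Z^t_{a_L(\omega)}\psi$, whose mean is $\Psi_t$, and define

$$D_t:=\operatorname{sd}(y^t),\qquad B_t^2:=\operatorname{sd}\big((I-Q^t)y^t\big)^2+\|Q^t\psi\|^2.$$

All events of time $0$ contain $x^0$. So $Z_\xi^0=I$ for all $\xi$, and $D_0=0$.

By (b), $\|Q^ty^t(\omega)\|=\|Q^t\psi\|$ for every seed. Hence, by Lemma 3.2,

$$B_t^2=D_t^2+\|Q^t\Psi_t\|^2\le D_t^2+2\delta^2B_t^2+2\kappa^2\tau_t^2.$$

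With $\mu:=(1-2\delta^2)^{-1/2}$ this gives

$$B_t\le\mu\,(D_t+\sqrt2\,\kappa\tau_t). \tag{3.6}$$

We now pass from $t$ to $t+1$. Fix $\omega$ and write $a:=a_L(\omega)$. Take views $K=(t,\omega,L,\ell)$ and $K'=(t+1,\omega,L,\ell)$. Give a vertex of $K$ with event $C$ the sign $+$ if $a=a(x^{t+1})$ on $f_t(C)$, and the sign $-$ otherwise. Give a vertex of $K'$ the sign $+$ if $a=a(x^{t+1})$ on its event, and $-$ otherwise. Let $w$ and $w'$ be the signed sums of the vectors of $K$ and of $K'$.

In $K\cup K'$,, vertices of opposite signs are adjacent. Changing the signs therefore preserves the norm:

$$\|w-w'\|=\|\psi_K-\psi_{K'}\|\le\tau_t(\omega)+\tau_{t+1}(\omega).$$

Since $w'=Z_a^{t+1}\psi_{K'}$, we have $\|y^{t+1}(\omega)-w\|\le\tau_t(\omega)+2\tau_{t+1}(\omega)$.

If $C$ has the correct reading, then $f_t$ translates $C$ and $x^t$ by the same vector. Thus

$$(I-Q^t)w=(I-Q^t)Z_a^t\psi_K,\qquad\text{while}\qquad\|Q^tw\|=\|Q^t\psi_K\|.$$

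It follows that

$$\begin{aligned}\|(I-Q^t)(y^{t+1}(\omega)-y^t(\omega))\|&\le2\tau_t(\omega)+2\tau_{t+1}(\omega),\\ \|Q^ty^{t+1}(\omega)\|&\le\|Q^t\psi\|+2\tau_t(\omega)+2\tau_{t+1}(\omega).\end{aligned}$$

Since $D_{t+1}^2=\operatorname{sd}((I-Q^t)y^{t+1})^2+\operatorname{sd}(Q^ty^{t+1})^2$, the triangle inequality gives

$$D_{t+1}\le B_t+2\sqrt2\,(\tau_t+\tau_{t+1}). \tag{3.7}$$

By (2.1) and Bernoulli's inequality, $\mu^{T+1}\le\sqrt2$. Iterating (3.6) and (3.7) yields $B_T\le(2\kappa+8)\sum\tau_t$. □

We can now prove the main result.

**THEOREM 3.4.** *For each $\epsilon>0$ there are a constant $c$ and a logarithmic space algorithm with the following property. Given a program of length $T$ and width $W$, the algorithm produces an integer $\nu$ and an unweighted graph $G$ with at most $T^{2+\epsilon}W^c$ vertices, such that*

$$\alpha(G)=\vartheta(G)=\begin{cases}\nu+1&\text{if the output is }1,\\ \nu&\text{if the output is }0.\end{cases}$$

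*Proof.* If the output is $1$, the equality follows from (3.1), (3.2) and $\|u_*\|\le1$.

Suppose the output is $0$. Then $*$ is adjacent to all vertices of time $T$ with the correct reading. Choose a view $K$ of time $T$ with $\Delta_K\le\tau_T^2$. We have

$$\|u_*\|^2=\langle u_*,Q^T\psi_K\rangle+\langle u_*,\psi-\psi_K\rangle\le\|u_*\|\big(\|Q^T\psi\|+2\tau_T\big).$$

By Lemma 3.3, $\|u_*\|\le(2\kappa+10)\sum\tau_t\le100hL\sum\tau_t$. The Cauchy–Schwarz inequality, (3.3) and (2.2) give

$$\|u_*\|^2\le(100hL)^2(T+1)\,\frac{\Delta}{|\Omega|}\le\Delta.$$

So $\vartheta(G)\le\nu$ by (3.2), and (3.1) gives equality.

The number of vertices is at most $1+16(T+1)(L+1)hq^{2h-1}|\Omega|$. By (2.2) this has the required bound once $2/(s-2)<\epsilon$.

Vertices have names of $O(\log TW)$ bits. The coefficients of the forms are obtained by Lagrange interpolation in a field of size $(\log 2W)^{O(1)}$. Two affine subspaces are disjoint exactly when some form is constant on both, with different values. For events and their translates there are only $W^{O(1)}$ forms to try. Hence logarithmic space suffices. □

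## 4. Lower bounds on parallel time.

### 4.1. Arbitrary algorithms.

**COROLLARY 4.1.** *Deciding whether $\alpha(G)>\nu$, under the promise that $G$ is exact, is P-complete under logarithmic space reductions. For each fixed $\gamma>0$, approximating the Lovász number of an unweighted $n$-vertex graph within $n^{1-\gamma}$ is P-hard.*

*Proof.* A NAND circuit with given inputs is a program with one bit for each input and gate. The decision problem is solvable in polynomial time by approximating (1.1). For the second assertion, take polynomially many disjoint copies of $G$; the Lovász number is additive. □

**COROLLARY 4.2.** *Suppose that, for some $0<\gamma<1/2$, a PRAM with polynomially many processors computes the stability number of exact $n$-vertex graphs in time $O(n^{1/2-\gamma})$. Then every program of length $T$ and width $W$ can be evaluated in parallel time $T^{1-\gamma}W^{O(1)}$ with $(TW)^{O(1)}$ processors. The same implication holds for bounded error randomized algorithms.*

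*Proof.* Apply Theorem 3.4 with $\epsilon=\gamma$. The reduction is in NC, and $(2+\gamma)(1/2-\gamma)<1-\gamma$. □

The conclusion would let us compute the $T^{th}$ iterate of any circuit of size $W$ in parallel time $T^{1-\gamma}W^{O(1)}$ with polynomial work. This includes repeated modular squaring and iterated hashing, whose presumed sequentiality underlies time-lock puzzles and delay functions [21, 5]. If no such general speedup exists, the exponent $1/2$ of [1] is optimal for exact graphs. This hypothesis is stronger than P ≠ NC. Some hypothesis is needed, short of separating those classes.

### 4.2. Symmetric methods.

We use Hella's bijective game [16] with $p$ pairs of pebbles, played on two graphs of equal order. In each round Spoiler lifts a pair, Duplicator names a bijection $\pi$ between the vertex sets, and Spoiler places the pair on some $v$ and $\pi(v)$. Duplicator survives as long as the pebbles define a partial isomorphism. Up to an additive term depending on $p$, Spoiler needs as many rounds as $(p-1)$-dimensional Weisfeiler–Leman refinement needs to distinguish the graphs [7, 16].

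**THEOREM 4.3.** *For every fixed $p$ and $\epsilon>0$ there are, for infinitely many $n$, exact graphs $G,G'$ on $n$ vertices with $\alpha(G')=\alpha(G)+1$ on which Duplicator survives $n^{1/2-\epsilon}$ rounds.*

*Proof.* Let $r$ be large, $W:=\lceil\log^2r\rceil$, and $T:=rW^2$. Choose $M_1,\dots,M_r\in GL_W(\mathbb F_2)$ independently and uniformly. By Gaussian elimination, each can be applied by $W^2$ instructions that add one bit to another or do nothing. The concatenated program has output $0$.

Let $G$ be its graph. Obtain $G'$ by joining $*$ instead to the vertices of time $T$ with first bit $1$. Then $\alpha(G)=\vartheta(G)=\nu$. The graph $G'$ has a stable set and a clique covering of size $\nu+1$, so $\alpha(G')=\vartheta(G')=\nu+1$.

Put $t_j:=jW^2$, and let *stage $j$* consist of the times in $[t_{j-1},t_j]$. The maps $f_t$ are linear and invertible, so we can transport a form from any time to any other. We first secure the following property.

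**(G)** For each stage $j$, let $U^-$ be spanned by the spaces of at most $p$ views before the stage. Let $U^+$ be spanned by the spaces of at most $p$ views after it and by the first coordinate at time $T$. After transport to a common time, $U^-\cap U^+=\{0\}$.

To see this, fix all matrices except $M_j$. This determines $U^-$ at time $t_{j-1}$ and $U^+$ at time $t_j$. They meet nontrivially with probability at most $|U^-||U^+|/(2^W-1)$. Both sizes, and the number of choices of stage and views, are $r^{O(p)}$. A union bound shows that (G) holds for some choice of matrices when $r$ is large.

A *shift* is a sequence $g=(g_t)$ in $\mathbb F_2^W$ with $g_0=0$. It permutes the vertices: it fixes $*$, and sends an event $C$ of time $t$ to the event $C+g_t$ of the same view. Say that $g$ *breaks at $j$* if

- $g_t=0$ for $t\le t_{j-1}$,
- $g_{t+1}=f_t(g_t)$ for $t>t_{j-1}$, and
- the first bit of $g_T$ is $1$.

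Such shifts exist for every $j$. As a map from $G$ to $G'$, a shift that breaks at $j$ preserves adjacency and nonadjacency, except possibly between two vertices in stage $j$.

Duplicator maintains a stage $j$ without pebbles, and a shift $g$ that breaks at $j$ and matches all pebbled pairs. Initially $j=r$. Suppose $j>2p$ and Spoiler lifts a pair. Each remaining pair meets at most two stages, so there is a stage $j'\in[j-2p,j-2]$ without pebbles.

Apply (G) to the pebbled views between stages $j'$ and $j$, and to those after stage $j$. There is a trajectory of the maps $f_t$ on which $U^-$ vanishes and on which $U^+$ takes the same values as on $g$. Replacing it by zero up to time $t_{j'-1}$ gives a shift $g'$ that breaks at $j'$ and agrees with $g$ on all pebbled vertices.

Duplicator plays $g'$ on stage $j$ and $g$ elsewhere. If Spoiler places the pair in stage $j$, she continues with $(j',g')$, and otherwise with $(j,g)$. She thus survives $\lfloor(r-1)/2p\rfloor$ rounds. Since $n\le r^{2+\epsilon+o(1)}$, this exceeds $n^{1/2-\epsilon}$ for large $r$. □

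To interpret this result, define a *symmetric matrix method of order $p$* as follows. It stores real arrays indexed by at most $p$ vertices, beginning with the identity and adjacency matrices. In one *step* it performs any number of these operations in parallel:

1. apply an arbitrary function entrywise to stored arrays, whose indices may be permuted, identified, or supplemented by dummy indices;
2. sum an array over one index;
3. invert a nonsingular matrix, or apply a scalar function to the eigenvalues of a symmetric one, where rows and columns are indexed by at most $p/3$ vertices.

The method may branch on its scalars, and it returns a scalar. Newton steps, primal-dual scalings, matrix exponentials and exact line searches on the determinant barrier each take $O(1)$ steps in this model.

**COROLLARY 4.4.** *For fixed $p$ and $\epsilon>0$, no symmetric matrix method of order $p$ approximates $\vartheta$ within $1/3$ on all exact $n$-vertex graphs in $O(n^{1/2-\epsilon})$ steps. A method of order $6$ achieves this accuracy on all graphs in $O(\sqrt n\log n)$ steps. With six pairs of pebbles, Spoiler wins in $O(\sqrt n\log^2n)$ rounds whenever $|\vartheta(G)-\vartheta(G')|\ge1$.*

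*Proof.* Run a method on $G$ and $G'$. Say that an array has *level $l$* if its entries in the two runs agree at every pair of index tuples from which Duplicator can survive $l$ more rounds. The initial arrays have level $0$. Operation 1 preserves the level. Operation 2 raises it by at most one, since Duplicator's bijection matches the summands.

In operation 3, let the matrix have order $m\le n^{p/3}$. By repeated squaring, its first $m$ powers and their traces require only $O(p\log m)$ further levels. When these traces agree, the characteristic polynomials agree. The result is then the same polynomial in the matrix, of degree less than $m$, in both runs.

Thus all scalars computed in $i$ steps agree if Duplicator survives $Ci\log n$ rounds, where $C$ depends on $p$. The first assertion follows from Theorem 4.3, applied with $\epsilon/2$.

For the upper bound, use the dual of (1.1): minimize $z$ subject to $S:=zI+X-J\succeq0$, with $X$ symmetric and supported on the edges. The Newton decrement of $z/\mu-\ln\det S$ is at most the Frobenius norm of $S/(n\mu)-I$. At $z=10n$, $X=0$, $\mu=10$, this norm is $1/10$. From there the short step method [20] reaches accuracy $1/3$ in $O(\sqrt n\log n)$ iterations.

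Let $\mathcal P$ be the projector on the space of matrices $zI+X$. Its entries are determined by $n$, equality and adjacency. The Newton step for $S$ is

$$\big(\mathcal P(S^{-1}\otimes S^{-1})\mathcal P+I-\mathcal P\big)^{-1}\,\mathcal P\,\mathbf{vec}\big(S^{-1}-I/(n\mu)\big),$$

which takes $O(1)$ steps of order $6$. The last assertion follows by applying the bound on levels to this method. □

## 5. The maximum induced $k$-partite subgraph problem.

Let $\alpha_k(G)$ be the largest order of an induced $k$-colorable subgraph of $G$. Narasimhan and Manber [19] proved

$$\alpha_k(G)\le\vartheta_k(G):=\min\Big\{\sum_{i=1}^k\lambda_i(M):\ M=M^T,\ M_{uv}=1\text{ if }u=v\text{ or }uv\notin E\Big\}. \tag{5.1}$$

If $n<k$ we sum all the eigenvalues. We have $\vartheta_1=\vartheta$ and $\vartheta_k\le k\vartheta$.

The join of $k$ copies of an exact graph $G$ has Lovász number $\vartheta(G)$, and so satisfies $\alpha_k=\vartheta_k=k\alpha(G)$. For each fixed $k$, the P-completeness in Corollary 4.1 and the implication in Corollary 4.2 therefore extend to computing $\alpha_k$ on graphs with $\alpha_k=\vartheta_k$.

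Alizadeh [1, §5.3] asked for a description of the class $\mho(k)$ of graphs in which this equality holds for every induced subgraph. The class $\mho(1)$ contains all perfect graphs. For $k\ge2$ the answer is much more restrictive. An *optimal partial coloring* is a family of $k$ disjoint stable sets of total size $\alpha_k$. Its *span* is the span of their incidence vectors.

**LEMMA 5.1.** *Suppose that $H$ is not $k$-colorable, that $\alpha_k(H)=\vartheta_k(H)$, and that the spans of its optimal partial colorings have intersection $\{0\}$. Let $M$ attain (5.1). Then every class $S$ of every optimal partial coloring satisfies $M\mathbf 1_S=\lambda_1(M)\mathbf 1_S$ and $|S|=\lambda_1(M)$.*

*Proof.* The minimum is attained: since $n>k$ and the trace is fixed, the objective has bounded level sets. All classes of an optimal partial coloring are nonempty, since otherwise another vertex could be colored. So its span $U$ has dimension $k$.

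Because $\mathbf 1_S^TM\mathbf 1_S=|S|^2$ for stable $S$, the compression of $M$ to $U$ has trace $\alpha_k=\sum_{i\le k}\lambda_i(M)$. This is the equality case of Fan's maximum principle. Hence $U$ contains all eigenvectors with eigenvalue above $\lambda_k(M)$, and it lies in the sum of the eigenspaces with eigenvalue at least $\lambda_k(M)$.

The spans have trivial intersection, so $\lambda_1(M)=\lambda_k(M)$. Thus $U$ lies in the top eigenspace, and both assertions follow. □

**THEOREM 5.2.** *For $k\ge2$, a graph belongs to $\mho(k)$ if and only if it is $k$-colorable or complete multipartite.*

*Proof.* Both classes are closed under taking induced subgraphs. For a $k$-colorable graph, $M=J$ gives equality in (5.1). For a complete multipartite graph, use the block diagonal matrix with one block of ones for each part.

Conversely, suppose $G\in\mho(k)$ is not $k$-colorable. Let $H$ be a minimal induced subgraph that is not $k$-colorable. For each vertex $v$ of $H$, some optimal partial coloring omits exactly $v$. Its span vanishes at $v$ and contains $\mathbf 1-\mathbf e_v$. So Lemma 5.1 applies. The vectors $\mathbf 1-\mathbf e_v$ span the whole space, and therefore $M$ is a multiple of $I$. It follows that $H$ is complete, that is, $H=K_{k+1}$.

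Next let $K$ be any clique of size $k+1$ in $G$. Suppose a vertex $v\notin K$ has two nonneighbors in $K$. For each $c\in K$, the graph induced on $K\cup\{v\}$ has an optimal partial coloring that omits $c$, pairs $v$ with a nonneighbor, and has $k-1$ singleton classes. A vector in all these spans vanishes on $K$, and hence also at $v$. By Lemma 5.1 all classes have the same size. This is false, since $k\ge2$. So every vertex outside such a clique has at most one nonneighbor in it.

Let $K^*$ be a maximum clique of $G$, so that $|K^*|\ge k+1$. Every vertex outside $K^*$ has exactly one nonneighbor in $K^*$. Group each vertex of $K^*$ with its nonneighbors. Each group is stable, since an edge within it would give a larger clique.

If $u,v\notin K^*$ are in different groups, exchange $u$ for its nonneighbor in $K^*$. The result is a maximum clique that still contains the nonneighbor of $v$. So $v$ is adjacent to $u$. The groups are therefore the parts of a complete multipartite graph. □
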